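\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\LOCAL}{\mathcal{LOCAL}}
\newcommand{\CONGEST}{\mathcal{CONGEST}}

\begin{document}
\title{Forbidden Subgraphs for Constant-Time Distributed\\ Backup Placement in Sparse and Dense Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Backup Placement problem every vertex of a network selects a neighbor, and the largest number of selections received by one vertex should be small. Barenboim and Oren obtained a constant approximation in $O(1)$ rounds for graphs that exclude an induced star, and a super-constant lower bound for trees. We ask which induced subgraphs $H$ can take the place of the star.

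We answer this for every $H$, in the $\LOCAL$ model, among the graphs in which no $s$ vertices have $s$ pairwise non-adjacent common neighbors, for any fixed $s\ge 3$. This setting contains both the graphs of bounded neighborhood independence and those of bounded arboricity. Excluding $H$ allows a constant approximation in $O(1)$ deterministic rounds if $H$ is a \emph{forest of caterpillars, in each of which the vertices of degree at least three are at even distances}. For every other $H$, even randomized algorithms need $\Omega(\log n)$ rounds. In particular, the problem is hard on graphs with no induced subdivided claw. We prove this using two-dimensional Bruhat--Tits buildings.

We also classify all hereditary families that exclude some $K_{s,s}$ as a subgraph. Such a family admits a constant approximation in $O(1)$ rounds if it omits the $1$-subdivision of some tree, and requires $\Omega(\log n)$ rounds otherwise. For families closed under subgraphs, the same dichotomy holds in $\CONGEST$.
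\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a network on $n$ vertices, none of them isolated. In a \emph{backup placement} each vertex selects one of its neighbors. The \emph{load} of a vertex is the number of vertices that select it, and $\OPT$ is the smallest possible maximum load. A placement whose loads are all at most $\alpha\cdot\OPT$ is an \emph{$\alpha$-backup placement}. Unless stated otherwise we work in the $\LOCAL$ model: vertices have distinct IDs, rounds are synchronous, and message size is unrestricted.

The distributed problem is due to Halld\'orsson, K\"ohler, Patt-Shamir and Rawitz \cite{HKPR}. In general graphs, constant approximations are known in $O(\Delta^5)$ rounds for maximum degree $\Delta$ \cite{CHSW}, and in a polylogarithmic number of rounds \cite{ABL,ALPZ,BGW}. Barenboim and Oren \cite{BO} found that $O(1)$ rounds suffice when the \emph{neighborhood independence} is bounded by a constant $c$, that is, when $G$ has no induced star $K_{1,c+1}$. They later obtained load $c$ in one round \cite{BO2}. For bounded arboricity they gave an $O(\log n)$-round algorithm, and for trees a lower bound of $\Omega(\sqrt{\log n/\log\log n})$ \cite{BO}.

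Thus forbidding one particular tree makes the problem local, whereas allowing all trees does not. This raises the following question, which to our knowledge has not been studied.
\begin{quote}
\emph{Which induced subgraphs must a network avoid for $O(1)$-backup placement to be computable in $O(1)$ rounds?}
\end{quote}
One might expect that forbidding any fixed tree is enough. This turns out to fail for two separate reasons. One concerns parity, and the other appears only in the presence of large cliques.

A graph is \emph{$H$-free} if it has no induced copy of $H$. A family is \emph{hereditary} if it is closed under induced subgraphs. A forest is \emph{even} if any two vertices of degree at least $3$ in the same component are at even distance. A \emph{caterpillar} is a tree whose non-leaf vertices form a path, possibly empty. An \emph{even caterpillar forest} is an even forest whose components are caterpillars.

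Let $\cG_s$ be the family of graphs in which no $s$ distinct vertices have $s$ pairwise non-adjacent common neighbors. It covers both regimes of \cite{BO}. Graphs of neighborhood independence $c$ belong to $\cG_{c+1}$. Graphs with no $K_{s,s}$ subgraph belong to $\cG_s$, so graphs of arboricity $a$ belong to $\cG_{2a}$.

\begin{theorem}\label{thm:dense}
Fix a graph $H$ and an integer $s\ge 3$.
\begin{enumerate}
\item[(a)] If $H$ is an even caterpillar forest, then $O(1)$-backup placement in the $H$-free graphs of $\cG_s$ can be computed deterministically in $O(1)$ rounds. Both constants depend only on $H$ and $s$.
\item[(b)] Otherwise, $O(1)$-backup placement in the $H$-free graphs of $\cG_s$ requires $\Omega(\log n)$ rounds, even with randomization.
\end{enumerate}
\end{theorem}

For example, within $\cG_s$, two edges of the forbidden star may be subdivided any number of times, and the problem stays local. Subdividing three edges once each makes it hard. If $H$ has exactly two vertices of degree at least $3$ and is a caterpillar, the answer depends only on the parity of their distance. Unlike the graphs of bounded neighborhood independence, the families in part (a) generally have unbounded $\OPT$.

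In sparse graphs the caterpillar condition disappears, and we can classify whole families.

\begin{theorem}\label{thm:sparse}
Let $\cF$ be a hereditary family whose members have no $K_{s,s}$ subgraph, for some fixed $s$.
\begin{enumerate}
\item[(a)] If some even forest does not belong to $\cF$, then $O(1)$-backup placement in $\cF$ can be computed deterministically in $O(1)$ rounds. Both constants depend only on $\cF$.
\item[(b)] Otherwise, $O(1)$-backup placement in $\cF$ requires $\Omega(\log n)$ rounds, even with randomization.
\end{enumerate}
For a family closed under subgraphs, the assumption on $K_{s,s}$ is unnecessary, and (a) holds in the $\CONGEST$ model, with messages of $O(\log n)$ bits.
\end{theorem}

Together with the $O(\log n)$-round algorithm of \cite{BO}, this shows that on every hereditary family of bounded arboricity the complexity is either $O(1)$ or $\Theta(\log n)$. Table~\ref{tab} compares our results with the previous ones. A classification in a similar spirit, for locally checkable labelings on bounded-degree graphs in minor-closed families, was studied by Chang \cite{Chang}.

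\begin{table}[ht]
\centering\small
\begin{tabular}{|p{8.4cm}|l|l|}
\hline
Topology & Rounds & Source\\ \hline
General graphs & $\mathrm{polylog}\,n$ & \cite{ABL}\\
No induced star $K_{1,c+1}$ & $O(1)$ & \cite{BO,BO2}\\
Bounded arboricity & $O(\log n)$ & \cite{BO}\\ \hline
$H$-free graphs in $\cG_s$, $H$ an even caterpillar forest & $O(1)$ & This paper\\
$H$-free graphs in $\cG_3$, any other $H$ & $\Omega(\log n)$ & This paper\\
$H$-free graphs with no $K_{s,s}$ subgraph, $H$ an even forest & $O(1)$ & This paper\\ \hline
\end{tabular}
\caption{Round complexity of $O(1)$-backup placement, for fixed $c$, $s$ and $H$.}\label{tab}
\end{table}

\subsection{Our Upper-Bound Techniques}
We label each vertex by a nearby vertex, so that no neighborhood contains many non-adjacent vertices with distinct labels. Each label class then solves the problem on its own. Overloads are repaired by letting adjacent vertices that selected the same target back each other up. This step adapts the use of siblings in \cite{BO}. The labelings are relatives of sparse partitions \cite{Filtser}.

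To find the labels, a vertex adjacent to a congested vertex repeatedly adopts a label supplied by that vertex. If this continues for too long, the graph contains an induced subdivided tree. The argument is related to the extraction of induced paths and trees from $K_{s,s}$-free graphs \cite{GRS,KP}, and it uses layers that resemble the partition of Barenboim and Elkin \cite{BE}.

The main difficulty is that edges between congested vertices can spoil the parity of this tree. We therefore label the congested vertices first, so that each of them sees few labels among the others. In sparse graphs this is done by induction on the layers. In dense graphs we use the excluded caterpillar and the sunflower lemma.

\subsection{Our Lower-Bound Techniques}
Consider assigning each edge of a regular tree to one of its endpoints. Every finite subtree has an assignment of load $1$, but an edge far from the leaves cannot tell its endpoints apart. This obstruction is known from lower bounds for orientations \cite{BE,CSS}, and we claim no novelty for it.

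The new obstruction lies one dimension higher. We assign the triangles of a symmetric contractible complex to their sides. In the network we may join any two sides that meet, since this neither breaks the symmetry nor gives a triangle another choice. These extra links destroy all induced trees other than caterpillars.

\subsection{The Scope of the Results}
Theorem~\ref{thm:dense}(b) applies in particular to the family of all $H$-free graphs, so the condition on $H$ is necessary there too. We do not know whether it remains sufficient without the restriction to $\cG_s$. Except in Theorem~\ref{thm:congest}, our algorithms use large messages, whereas those of \cite{BO} work in $\CONGEST$. Our constants come from Ramsey-type arguments and are large.

\section{Backup Placement from Local Labelings}

We write $N(v)$ for the neighborhood of $v$, $N[v]=N(v)\cup\{v\}$, and $N[Z]=\bigcup_{z\in Z}N[z]$. For $d\ge2$, let $T_d$ be the complete $d$-ary tree of depth $d$ with every edge subdivided once. Let $Q_d$ consist of a path $x_1u_1x_2\cdots u_{d-1}x_d$, with $d$ leaves attached to each $x_i$. Note that $Q_d$ is an induced subgraph of $T_{d+1}$.

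\begin{lemma}\label{lem:universal}
Every even forest is an induced subgraph of some $T_d$. Every even caterpillar forest is an induced subgraph of some $Q_d$.
\end{lemma}
\begin{proof}
Root each component at a vertex of degree at least $3$, or at an end if it is a path. Vertices of odd depth then have at most one child. So for large $d$ the components fit into separate subtrees of $T_d$. In a caterpillar, a longest path contains all vertices of degree at least $3$, and all vertices off this path are leaves. Place these paths far apart on the path of $Q_d$, with the vertices of degree at least $3$ at positions $x_i$.
\end{proof}

A \emph{labeling} of $U\subseteq V$ is a map $f:U\to V$. It has \emph{radius} $r$ if every $u\in U$ is within distance $r$ of $f(u)$ in $G$. Its \emph{width} at $v\in V$ is the largest size of an independent subset of $N(v)\cap U$ whose labels are distinct. It is \emph{$b$-thin} if it takes at most $b$ values on $N[x]\cap U$ for every $x\in U$. When labelings of disjoint sets are combined, the width at $v$ is at most the sum of their widths.

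Our first procedure turns a labeling of $V$ into a placement. Each label class chooses a best placement for its own members, ignoring the other classes. Then each vertex pairs up as many of its selectors as it can greedily. The pseudocode appears in Algorithm~\ref{alg:label}.

\begin{algorithm}[ht]
\caption{Backup Placement from a Labeling}\label{alg:label}
\begin{algorithmic}[1]
\Procedure{Label-BP}{$G,f$}
\State Each vertex $z$ collects the class $f^{-1}(z)$ and its incident edges.
\State It assigns a neighbor $\sigma(u)$ to each $u\in f^{-1}(z)$, minimizing the maximum load of this class.
\State Each vertex $v$ computes a maximal matching of $G[\sigma^{-1}(v)]$.
\State Matched vertices select their partners. Every other vertex $u$ selects $\sigma(u)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reduce}
If $f$ is a labeling of $V$ with radius $r$ and width at most $c$ at every vertex, then Algorithm~\ref{alg:label} produces load at most $c\cdot\OPT+1$ in $O(r+1)$ rounds.
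\end{lemma}
\begin{proof}
An optimal placement can be restricted to any class, so $\sigma$ sends at most $\OPT$ members of each class to $v$. The unmatched members of $\sigma^{-1}(v)$ form an independent subset of $N(v)$, and hence come from at most $c$ classes. In addition, $v$ has at most one partner. All communication is within distance $O(r+1)$.
\end{proof}

\section{Labelings in Graphs with No Induced Subdivided Tree}\label{sec:core}

This section develops the procedure that both of our $\LOCAL$ algorithms use. We start with the structure that appears when an iterative process fails to stop.

A \emph{cascade} of depth $L$ and breadth $m$ consists of vertex sets $X_0,\dots,X_L$ with $X_L\neq\emptyset$, together with a list of pairs $(u_1,y_1),\dots,(u_m,y_m)$ for each $1\le i\le L$ and each $x\in X_i$. In this list, $\{u_1,\dots,u_m\}$ is an independent $m$-subset of $N(x)$, and $\{y_1,\dots,y_m\}$ is an independent $m$-subset of $X_{i-1}$.

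The cascade is \emph{short} if $u=y$ in all pairs $(u,y)$, and \emph{long} if $uy\in E$ in all pairs. A long cascade is \emph{$b$-separated} if there are disjoint sets $A$ and $U$ such that:
\begin{itemize}
\item $A$ contains all the sets $X_i$, and $U$ contains the first vertex of every pair;
\item in every list, each vertex of $A$ is adjacent to at most $b$ of $y_1,\dots,y_m$, and each vertex of $U$ is adjacent to at most $b$ of $u_1,\dots,u_m$.
\end{itemize}

We use the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST}: an $m\times m$ zero-one matrix with no $s\times s$ all-ones submatrix has $O_s(m^{2-1/s})$ ones.

\begin{lemma}\label{lem:cascade}
Let $L=(s+1)^{2d}$. For every $b\ge0$ there is $m=m(s,d,b)$ with the following property. If $G\in\cG_s$ has a cascade of depth $L$ and breadth $m$ that is either short, or long and $b$-separated, then $G$ has an induced $T_d$.
\end{lemma}
\begin{proof}
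\emph{Sampling a tree.} Let $D=d\cdot2^{(2L+1)^2}$, and take the complete $D$-ary tree of depth $L$. Let $F$ be this tree in the short case, and its $1$-subdivision in the long case. A \emph{step} consists of a non-root node of the $D$-ary tree and, in the long case, the subdivision vertex just above it.

Give each step an independent uniform index in $\{1,\dots,m\}$, and define $\varphi:V(F)\to V$ from the top down. Map the root to a fixed vertex of $X_L$. Suppose a node at depth $L-i$ of the $D$-ary tree is mapped to $x\in X_i$. Each step directly below it uses its index to pick a pair $(u,y)$ from the list of $i$ and $x$. Its node is mapped to $y$, and its subdivision vertex, if any, to $u$. Edges of $F$ are thus mapped to edges of $G$.

Let $p$ be a non-root vertex, and condition on all indices except that of the step of $p$. Then $\varphi(p)$ is uniform in an independent set $Y_p$ of size $m$. The images of all vertices that are neither in this step nor below it are fixed. We claim that for large $m$, with positive probability, all of the following hold.
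\begin{enumerate}
\item[(i)] The map $\varphi$ is injective.
\item[(ii)] If $\varphi(p)\varphi(p')\in E$, then one of $p,p'$ is an ancestor of the other.
\item[(iii)] Each $\varphi(p)$ has at most $s$ neighbors among the images of the ancestors of $p$.
\item[(iv)] In the long case, vertices whose depths in $F$ have the same parity have non-adjacent images.
\end{enumerate}

Two vertices of the same step have adjacent images and depths of opposite parity, so they violate neither (i) nor (iv). For any other pair, let $p$ be at least as deep as $p'$, and condition as above. The pair violates (i) with probability at most $1/m$. By separation, it violates (iv) with probability at most $b/m$.

For (ii), let neither of $p,p'$ be an ancestor of the other. Their steps are then distinct, and neither lies below the other. Conditioned on all other indices, their images are independent and uniform in $Y_p$ and $Y_{p'}$. Since $G\in\cG_s$, the adjacency matrix between $Y_p$ and $Y_{p'}$ has no $s\times s$ all-ones submatrix. So the images are adjacent with probability $O_s(m^{-1/s})$.

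For (iii), the vertex $p$ has at most one ancestor in its own step, and at most $2L$ others. Any $s$ distinct images of the latter have fewer than $s$ common neighbors in $Y_p$. So (iii) fails at $p$ with probability at most $s(2L)^s/m$.

The size of $F$ depends only on $s$ and $d$, so a union bound proves the claim. Fix such a map $\varphi$, and identify $F$ with its image.

\emph{Making all branches alike.} Let $h\in\{L,2L\}$ be the depth of $F$. Color each leaf by the graph that its path from the root induces in $G$, viewed as a graph on the depths $\{0,\dots,h\}$. There are at most $D/d$ colors. Going upward, let each node of the $D$-ary tree keep $d$ children of one color, and take that color itself. We obtain a subtree $F'$ in which all root-to-leaf paths induce the same graph $\Gamma$ on $\{0,\dots,h\}$.

\emph{Removing chords.} The graph $\Gamma$ contains the path $0,1,\dots,h$. By (iii), each of its vertices has at most $s$ smaller neighbors. Let $\delta(i)$ be the length of a shortest increasing path from $i$ to $h$ in $\Gamma$. At most $s^k$ vertices have $\delta(i)=k$. Hence at most $(s+1)^{2d}<h+1$ vertices have $\delta(i)\le2d$, and some $i$ has $\delta(i)\ge2d+1$.

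A shortest increasing path is induced, because a chord would shorten it. So $\Gamma$ has an induced increasing path with at least $2d+1$ edges. In the long case, its vertices alternate in parity by (iv). Take a subpath $i_0<i_1<\dots<i_{2d}$, with $i_0$ even in the long case. In both cases, for $k<d$, the vertices of $F'$ at depth $i_{2k}$ have $d$ children.

Select one vertex of $F'$ at depth $i_0$, and proceed as follows for $k=0,\dots,d-1$. For each selected vertex at depth $i_{2k}$, select one vertex at depth $i_{2k+1}$ in each of the $d$ subtrees of its children. For each of these, select one descendant at depth $i_{2k+2}$. By (ii) and the choice of the subpath, two selected vertices are adjacent exactly when one is an ancestor of the other and their depths are consecutive on the subpath. They induce $T_d$.
\end{proof}

In the rest of this section, $G\in\cG_s$ is $T_d$-free, $L=(s+1)^{2d}$ and $m_0=m(s,d,0)$. Define $S_0=V$ and
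\[
S_{j+1}=\{v\in V:\ v\text{ has $m_0$ pairwise non-adjacent neighbors in }S_j\}.
\]
By induction, $S_0\supseteq S_1\supseteq\cdots$. Moreover $S_L=\emptyset$, since otherwise $S_0,\dots,S_L$ would form a short cascade. So the \emph{layers} $U_j=S_j\setminus S_{j+1}$, for $0\le j<L$, partition $V$. They are computed in $O(L)$ rounds.

Next we label one layer $U_j$, given a set $A\subseteq S_{j+1}$ and a $b$-thin labeling $\kappa$ of $A$. Let $m=m(s,d,\max\{b,m_0\})$. Initially every vertex of $U_j$ is its own label. In each phase, a vertex of $A$ is congested if the current width at it is at least $bm$. A vertex with a congested neighbor adopts the $\kappa$-label of one such neighbor. A vertex with no congested neighbor keeps its label permanently and leaves the process. The pseudocode appears in Algorithm~\ref{alg:relabel}.

\begin{algorithm}[ht]
\caption{Labeling a Layer}\label{alg:relabel}
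\begin{algorithmic}[1]
\Procedure{Relabel}{$U_j,A,\kappa,b$}
\State $W_0\gets U_j$, and $f_0(u)\gets u$ for all $u\in W_0$.
\For{$i=0,1,\dots,L$}
\State $X_i\gets\{x\in A:\ \text{the labeling $f_i$ of $W_i$ has width at least $bm$ at $x$}\}$.
\State $W_{i+1}\gets\{u\in W_i:\ u\text{ has a neighbor in }X_i\}$.
\State Each $u\in W_{i+1}$ picks a neighbor $\pi_i(u)\in X_i$ and sets $f_{i+1}(u)\gets\kappa(\pi_i(u))$.
\State Each $u\in W_i\setminus W_{i+1}$ outputs $f(u)=f_i(u)$.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:relabel}
Suppose that $\kappa$ has radius $r$. In $O(L)$ rounds, Algorithm~\ref{alg:relabel} labels all of $U_j$, with radius $r+1$ and with width at most $(L+1)bm$ at every vertex of $A$.
\end{lemma}
\begin{proof}
We first show that $X_L=\emptyset$. Let $x\in X_i$ with $i\ge1$. Then $x$ has $bm$ pairwise non-adjacent neighbors $u\in W_i$ with distinct labels. The corresponding vertices $y=\pi_{i-1}(u)\in X_{i-1}$ have distinct $\kappa$-labels. Since $\kappa$ is $b$-thin, each of them is adjacent to at most $b-1$ of the others. Hence $m$ of them are independent. Let the corresponding pairs $(u,y)$ be the list of $i$ and $x$.

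By thinness, a vertex of $A$ is adjacent to at most $b$ of the vertices $y$ in a list. A vertex of $U_j$ is not in $S_{j+1}$, so it is adjacent to fewer than $m_0$ of the vertices $u$ in a list. Thus, if $X_L\ne\emptyset$, we have a long $\max\{b,m_0\}$-separated cascade. This contradicts Lemma~\ref{lem:cascade}.

It follows that $W_{L+1}=\emptyset$, so all of $U_j$ is labeled. Now fix $x\in A$ and a phase $i$. If $x\in X_i$, then no neighbor of $x$ outputs a label in this phase. Otherwise, the labels output in this phase have width less than $bm$ at $x$. Summing over the phases bounds the width. The bounds on radius and time are immediate.
\end{proof}

\section{Backup Placement in Sparse Hereditary Families}

In graphs with no $K_{s,s}$ subgraph, we invoke Procedure Relabel on the layers $U_{L-1},\dots,U_0$, in this order. The labels of all higher layers serve as $\kappa$. We then invoke Procedure Label-BP.

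\begin{theorem}\label{thm:sparsealg}
Fix $s$ and $d$. In $T_d$-free graphs with no $K_{s,s}$ subgraph, $O(1)$-backup placement can be computed deterministically in $O(1)$ rounds.
\end{theorem}
\begin{proof}
Such graphs belong to $\cG_s$ and have no clique of size $2s$. By downward induction on $j$, we obtain a labeling of $S_j$ with radius $L-j$ that takes at most $b_j$ values on $N[v]\cap S_j$, for every $v\in V$. Here $b_j$ depends only on $s$, $d$ and $j$. For $j=L$ use the empty labeling and $b_L=1$.

Given the labeling $\kappa$ of $A=S_{j+1}$, Lemma~\ref{lem:relabel} provides a labeling $f$ of $U_j$ whose width at the vertices of $S_{j+1}$ is bounded by a constant $c$. At all other vertices its width is less than $m_0$, by the definition of $S_{j+1}$. So a set of neighbors of $v$ in $U_j$ with distinct labels contains no independent set of size $c+m_0$ and no clique of size $2s$. By Ramsey's theorem, its size is bounded by a constant. Combining $f$ with $\kappa$ completes the induction.

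For $j=0$ we have a labeling of $V$ with constant radius and constant width. Lemma~\ref{lem:reduce} finishes the proof.
\end{proof}

By Lemma~\ref{lem:universal}, a hereditary family that omits an even forest consists of $T_d$-free graphs, for some $d$. This proves Theorem~\ref{thm:sparse}(a).

If the family is closed under subgraphs, its members do not contain $T_d$ even as a subgraph. In that case labels are unnecessary. We can use the peeling algorithm of \cite[Section 3]{BO}, including its parallel guessing of $\OPT$, with a different threshold. As in \cite{BO}, the vertices know a polynomial upper bound on $n$.

\begin{theorem}\label{thm:congest}
In graphs with no $T_d$ subgraph, a placement of load at most $8|V(T_d)|\cdot\OPT$ can be computed deterministically in $O(d)$ rounds of the $\CONGEST$ model.
\end{theorem}
\begin{proof}
Let $\tau=2|V(T_d)|$, and let $t$ be a guess for $\OPT$. Set $X_0=W_0=V$. In phase $i=0,\dots,d-1$, let $X_{i+1}$ consist of the vertices with more than $\tau t$ neighbors in $W_i$. Each vertex of $W_i$ with a neighbor outside $X_{i+1}$ selects such a neighbor, and the rest of $W_i$ forms $W_{i+1}$. A vertex outside $X_{i+1}$ has no neighbors in $W_{i+1}$. So each vertex is selected in at most one phase, by at most $\tau t$ vertices.

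Suppose that $t\ge\OPT$, and let $\sigma$ be an optimal placement. All neighbors of vertices in $W_i$ lie in $X_i$. Hence each $x\in X_{i+1}$ has more than $\tau$ neighbors $u$ whose selections $\sigma(u)$ are distinct members of $X_i$. Any one vertex occurs in at most two of these pairs $(u,\sigma(u))$. If $X_d\neq\emptyset$, we can therefore embed $T_d$ greedily from a root in $X_d$, always using a pair that avoids the vertices used so far. So $X_d=\emptyset$, and every vertex makes a selection.

Run the $O(\log n)$ guesses $t=1,2,4,\dots$ in parallel. Each guess needs one bit per edge per round. Every vertex keeps its selection from the smallest guess in which it made one. This guess is less than $2\cdot\OPT$, so the total load is at most $4\tau\cdot\OPT$.
\end{proof}

\section{Backup Placement in Graphs with No Induced Even Caterpillar}

In this section $G\in\cG_s$ is $Q_d$-free, and may contain arbitrarily large cliques. It is also $T_{d+1}$-free, so Section~\ref{sec:core} applies with $d+1$ in place of $d$. We define $L$, $m_0$ and the layers accordingly.

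Ramsey's theorem no longer turns small width into thinness, so we need another source for $\kappa$. We find a set of \emph{anchors} that can account for all congestion, and we label the anchors directly.

Let $q=2ds+d^2$. A set $C$ with $1\le|C|<s$ is \emph{free} if, for every $Z\subseteq V\setminus C$ with $|Z|\le q$, some vertex outside $N[Z]$ is adjacent to all of $C$. A free set is \emph{minimal} if none of its proper subsets is free. An \emph{anchor} is a vertex that belongs to a minimal free set. Each anchor $x$ fixes one such set $C(x)\ni x$.

Two distinct anchors $x,y$ \emph{conflict} if $x\in C(y)$ or $y\in C(x)$. A set of anchors is \emph{clean} if no two of its members conflict. Finally, let $\kappa(x)$ be the anchor of smallest ID that lies with $x$ in a clean set inducing a connected subgraph. The algorithm appears in Algorithm~\ref{alg:cat}. Its constant $b$ is determined in Lemma~\ref{lem:thin}.

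\begin{algorithm}[ht]
\caption{Backup Placement in $Q_d$-Free Graphs of $\cG_s$}\label{alg:cat}
\begin{algorithmic}[1]
\Procedure{Caterpillar-BP}{$G,s,d$}
\State Compute the set $A^*$ of anchors, the sets $C(x)$, and the labeling $\kappa$ of $A^*$.
\State Compute the sets $S_j$ and the layers $U_0,\dots,U_{L-1}$.
\State For all $j$ in parallel, invoke \textsc{Relabel}$(U_j,\ A^*\cap S_{j+1},\ \kappa,\ b)$.
\State Combine the results into a labeling $f$ of $V$, and invoke \textsc{Label-BP}$(G,f)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

First we show that large independent sets in neighborhoods are noticed by anchors.

\begin{lemma}\label{lem:anchor}
For every $c$ there is $g=g(s,d,c)$ with the following property. If $Y\subseteq N(v)$ is independent and $|Y|\ge g$, then some anchor is adjacent to at least $c$ vertices of $Y$.
\end{lemma}
\begin{proof}
Let $g_s=\max\{c,s\}$, let $g_t=qg_{t+1}+1$ for $t=s-1,\dots,1$, and let $g=g_1$. Choose a largest set $C$ with $1\le|C|\le s$ that has at least $g_{|C|}$ common neighbors in $Y$. The set $\{v\}$ is a candidate. Write $t=|C|$, and let $Y'$ be the set of these common neighbors. Since $G\in\cG_s$, we have $t<s$.

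By maximality, a vertex $z\notin C$ has fewer than $g_{t+1}$ neighbors in $Y'$. So $|N[z]\cap Y'|\le g_{t+1}$, and $q$ such closed neighborhoods cannot cover $Y'$. Thus $C$ is free. It contains a minimal free set, and any vertex of that set is an anchor adjacent to all of $Y'$.
\end{proof}

A \emph{sunflower} is a family of distinct sets whose pairwise intersections all equal one set, the \emph{core}. Let $\Phi(t,k)=\sum_{i=1}^t i!\,k^i$. By the Erd\H{o}s--Rado lemma \cite{ER}, any family of more than $\Phi(t,k)$ nonempty sets of size at most $t$ contains a sunflower with $k+1$ members.

\begin{lemma}\label{lem:conflict}
Each anchor conflicts with at most $\Delta_0=s\,\Phi(s,q)$ anchors.
\end{lemma}
\begin{proof}
Conflicting anchors lie in a common minimal free set. So it suffices to show that a vertex $x$ lies in at most $\Phi(s,q)$ minimal free sets. Otherwise, $q+1$ of these sets form a sunflower, whose core $C$ contains $x$.

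Let $Z\subseteq V\setminus C$ with $|Z|\le q$. Each vertex of $Z$ lies in at most one member of the sunflower, so some member is disjoint from $Z$. This member has a common neighbor outside $N[Z]$, which is also adjacent to all of $C$. Hence $C$ is free. But $C$ is a proper subset of some member, contradicting minimality.
\end{proof}

The next lemma uses the excluded caterpillar to show that $\kappa$ is local.

\begin{lemma}\label{lem:short}
No clean set induces a path on $2d-1$ vertices. Consequently, any two vertices of a connected clean set are joined by a clean path with fewer than $2d$ vertices.
\end{lemma}
\begin{proof}
Suppose that $P=x_1u_1\cdots u_{d-1}x_d$ is a clean induced path, and let $B=\bigcup_{p\in P}C(p)$. We attach $d$ leaves to each $x_i$, one leaf at a time, keeping all leaves outside $B$.

Let $J$ be the set of leaves chosen so far, and suppose that $x_i$ needs another leaf. Put $Z=(B\cup J)\setminus C(x_i)$, so that $|Z|\le q$. Since $P$ is clean and $J\cap B=\emptyset$, the set $Z$ contains $J$ and all vertices of $P$ other than $x_i$. As $C(x_i)$ is free, it has a common neighbor $w\notin N[Z]$. This vertex belongs to neither $C(x_i)$ nor $Z$, so $w\notin B\cup J$. Its only neighbor in $P\cup J$ is $x_i$. We add $w$ to $J$.

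The process ends with an induced $Q_d$, a contradiction. The second statement follows because a shortest path within a connected clean set is clean and induced.
\end{proof}

Without conflicts, $\kappa$ would be constant on each component of $G[A^*]$. With conflicts, two clean paths need not combine into a clean one, and adjacent anchors may have different labels. Nevertheless, only a few labels can meet at one anchor.

\begin{lemma}\label{lem:thin}
The labeling $\kappa$ has radius $2d$ and is $b$-thin, for $b=(\Delta_0+1)\,\Phi(2d,\,2d\Delta_0+1)$.
\end{lemma}
\begin{proof}
The radius follows from Lemma~\ref{lem:short}. Fix an anchor $x$, and let $y_1,\dots,y_\ell\in N[x]$ be anchors whose labels $z_i=\kappa(y_i)$ are distinct. Let $P_i$ be the vertex set of a clean path from $y_i$ to $z_i$, with $|P_i|<2d$. If no vertex of $P_i$ conflicts with $x$, put $B_i=P_i\cup\{x\}$. Otherwise, put $B_i=P_i$.

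Each $B_i$ is connected and clean, and has at most $2d$ vertices. It contains either $x$ or an anchor that conflicts with $x$. By Lemma~\ref{lem:conflict}, it suffices to show that any fixed vertex $w$ lies in $B_i$ for at most $\Phi(2d,2d\Delta_0+1)$ indices $i$.

Suppose that $w\in B_i\cap B_j$, where $z_i$ has a smaller ID than $z_j$. The union $B_i\cup B_j$ is connected and contains both $y_j$ and $z_i$. By the definition of $\kappa(y_j)$, it is not clean. So the sets containing $w$ are distinct, and no two of them have a clean union.

If there are too many of these sets, then $2d\Delta_0+2$ of them form a sunflower. Let $B$ be one member. At most $2d\Delta_0$ anchors conflict with a vertex of $B$. Since $B$ is clean, they all lie outside $B$, and hence outside the core. Each of them therefore lies in at most one of the $2d\Delta_0+1$ other members. Some other member $B'$ contains none of them. Then $B\cup B'$ is clean, a contradiction.
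\end{proof}

We can now analyze the whole algorithm.

\begin{theorem}\label{thm:catalg}
Fix $s$ and $d$. In $Q_d$-free graphs of $\cG_s$, Algorithm~\ref{alg:cat} computes an $O(1)$-backup placement deterministically in $O(1)$ rounds.
\end{theorem}
\begin{proof}
A free set has a common neighbor, so its vertices are within distance $2$ of each other. Whether a set is free depends only on the ball of radius $2$ around any one of its vertices. Hence the anchors and the sets $C(x)$ are found in $O(1)$ rounds. By Lemma~\ref{lem:short}, computing $\kappa$ takes $O(d)$ further rounds.

The restriction of $\kappa$ to $A^*\cap S_{j+1}$ is $b$-thin. By Lemma~\ref{lem:relabel}, the labeling of $U_j$ has radius $2d+1$, and its width at every vertex of $A^*\cap S_{j+1}$ is at most a constant $c$.

Let $g=g(s,d,c+m_0)$. Suppose that some vertex has $g$ pairwise non-adjacent neighbors in $U_j$ with distinct labels. By Lemma~\ref{lem:anchor}, an anchor $x$ is adjacent to $c+m_0$ of them. Then $x\in S_{j+1}$, and the width at $x$ exceeds $c$, which is impossible.

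So each layer contributes less than $g$ to the width at any vertex, and $f$ has width at most $Lg$ everywhere. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

Together with Lemma~\ref{lem:universal}, this proves Theorem~\ref{thm:dense}(a).

\section{Lower Bounds}

Both of our lower bounds come from one construction, in dimensions $k=1$ and $k=2$. Let $p\ge7$ be a prime. Let $\Sigma_1$ be the infinite $(p+1)$-regular tree, and let $\Sigma_2$ be the Bruhat--Tits building of $\mathrm{SL}_3(\mathbb{Q}_p)$. We call the $k$-dimensional faces of $\Sigma_k$ \emph{facets}, and the $(k-1)$-dimensional faces \emph{ridges}. We need only the following standard facts.
\begin{enumerate}
\item[(B1)] $\Sigma_k$ is a contractible simplicial complex of dimension $k$.
\item[(B2)] Every ridge lies in exactly $p+1$ facets. Every vertex of $\Sigma_2$ lies in $2(p^2+p+1)$ edges.
\item[(B3)] For every facet, some automorphism of $\Sigma_k$ permutes its $k+1$ ridges cyclically.
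\end{enumerate}
For $k=1$ these are evident. For $k=2$, see \cite[Section 6.9 and Chapter 11]{AB} for (B1), (B2) and the following description. The vertices of $\Sigma_2$ are the $\mathbb{Z}_p$-lattices in $\mathbb{Q}_p^3$, up to scaling. In a suitable basis, any given triangle has the vertices
\[
\langle e_1,e_2,e_3\rangle,\qquad\langle pe_1,e_2,e_3\rangle,\qquad\langle pe_1,pe_2,e_3\rangle .
\]
The linear map $e_1\mapsto e_2$, $e_2\mapsto e_3$, $e_3\mapsto pe_1$ permutes them cyclically, which gives (B3).

Define an infinite graph $\mathbb{G}_k$ whose vertices are the facets and the ridges of $\Sigma_k$. Each facet is adjacent to its $k+1$ ridges, and two distinct ridges are adjacent if they intersect. By (B2), all degrees are less than $p^3$.

For a finite nonempty set of facets, consider the subgraph of $\mathbb{G}_k$ induced by these facets and all their ridges. We call any such graph, for any $p$, a \emph{$k$-piece}.

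\begin{lemma}\label{lem:shape}
Every $1$-piece is an even forest. Every $2$-piece belongs to $\cG_3$, and all its induced trees are caterpillars.
\end{lemma}
\begin{proof}
For $k=1$, distinct ridges do not intersect. So a $1$-piece is the $1$-subdivision of a forest.

For $k=2$, the neighbors of a facet form a clique. The ridges adjacent to a given ridge are covered by two cliques, one for each endpoint. Hence, in an induced tree, facets have degree at most $1$, and each ridge is adjacent to at most two ridges. Such a tree is a caterpillar.

Suppose that three vertices have three pairwise non-adjacent common neighbors. The three vertices must be ridges, and at most two of the common neighbors are ridges. So one common neighbor is a triangle, and the three vertices are its sides. But no other triangle contains all three sides, and no other edge of $\Sigma_2$ meets all three. This is a contradiction.
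\end{proof}

\begin{lemma}\label{lem:opt}
Every $k$-piece has $\OPT\le3$.
\end{lemma}
\begin{proof}
By (B1), $\Sigma_k$ has trivial $k$-th homology and no faces of dimension $k+1$. So it has no nonzero $k$-cycle over $\mathbb{F}_2$. This means that the boundaries of its facets are linearly independent. Consequently, any $j$ facets have at least $j$ ridges in total. By Hall's theorem, the facets of a piece can select distinct ridges. Let every ridge select a facet of the piece that contains it. Each facet is then selected at most $k+1\le3$ times.
\end{proof}

Although a good placement exists, a fast algorithm cannot find it.

\begin{theorem}\label{thm:lower}
Let $k\in\{1,2\}$ and $\alpha\ge2$. Suppose that a randomized $R$-round algorithm computes an $\alpha$-backup placement, with probability at least $3/4$, in every $k$-piece with at most $n$ vertices. Then
\[
R>\frac{\log n}{3\log(73\alpha)}-4 .
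\]
\end{theorem}
\begin{proof}
By Bertrand's postulate, there is a prime $p$ with $36\alpha\le p\le73\alpha$. Fix a ridge $e$. Let $G$ be the piece defined by the facets within distance $R+3$ of $e$ in $\mathbb{G}_k$. It contains the ball of radius $R+2$ around $e$, and is contained in the ball of radius $R+4$. In particular, it has at most $p^{3(R+4)}$ vertices. If the stated inequality fails, this number is at most $n$, so the algorithm must work on $G$.

Assign the IDs by a uniformly random permutation, and choose any port numbers uniformly at random. We may assume that every vertex always selects some neighbor.

Let $t$ be one of the $p+1$ facets that contain $e$. The selection of $t$ depends only on the ball of radius $R+1$ around $t$, with its IDs, ports and random bits. This ball is the same in $G$ as in $\mathbb{G}_k$. By (B3), it has an automorphism that fixes $t$ and permutes the neighbors of $t$ cyclically. The distribution of IDs, ports and random bits on the ball is invariant under this automorphism. Hence $t$ selects $e$ with probability $1/(k+1)\ge1/3$.

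Let $\Lambda\le p+1$ be the number of facets that select $e$. We have shown that $\mathbb{E}[\Lambda]\ge(p+1)/3$. On the other hand, by Lemma~\ref{lem:opt}, we have $\Lambda\le3\alpha$ with probability at least $3/4$. Therefore
\[
\frac{p+1}{3}\le\mathbb{E}[\Lambda]\le3\alpha+\frac{p+1}{4}.
\]
This gives $p+1\le36\alpha$, contradicting the choice of $p$.
\end{proof}

For constant $\alpha$ the bound is $\Omega(\log n)$. It remains to place the pieces inside the families of our two main theorems.

\begin{proof}[Proof of Theorems \ref{thm:dense}(b) and \ref{thm:sparse}(b)]
A family that contains all even forests contains all $1$-pieces, by Lemma~\ref{lem:shape}. Theorem~\ref{thm:lower} then gives Theorem~\ref{thm:sparse}(b), with no need for the assumption on $K_{s,s}$.

Now suppose that $H$ is not an even caterpillar forest. If $H$ is not an even forest, then all $1$-pieces are $H$-free, because induced subgraphs of even forests are even forests. Otherwise, $H$ is a forest with a component that is not a caterpillar, and all $2$-pieces are $H$-free by Lemma~\ref{lem:shape}. In both cases the pieces belong to $\cG_3\subseteq\cG_s$. Theorem~\ref{thm:lower} gives Theorem~\ref{thm:dense}(b).
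\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AB} P. Abramenko and K. S. Brown. \emph{Buildings: Theory and Applications}. Springer, 2008.
\bibitem{ALPZ} S. Ahmadian, A. Liu, B. Peng and M. Zadimoghaddam. Distributed load balancing: a new framework and improved guarantees. In \emph{ITCS}, 2021.
\bibitem{ABL} S. Assadi, A. Bernstein and Z. Langley. Improved bounds for distributed load balancing. In \emph{DISC}, 2020. arXiv:2008.04148.
\bibitem{BE} L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. \emph{Distributed Computing} 22, 2010.
\bibitem{BO} L. Barenboim and G. Oren. Fast distributed backup placement in sparse and dense networks. arXiv:1902.08819, 2019.
\bibitem{BO2} L. Barenboim and G. Oren. Distributed backup placement in one round and its applications to maximum matching approximation and self-stabilization. arXiv:1908.05700, 2019.
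\bibitem{BGW} A. Bernstein, A. Gupta and Z. Wang. Distributed load balancing on unrelated machines. arXiv:2607.10075, 2026.
\bibitem{CSS} T.-H. H. Chan, M. Sozio and B. Sun. Distributed approximate $k$-core decomposition and min-max edge orientation: breaking the diameter barrier. In \emph{IPDPS}, 2019.
\bibitem{Chang} Y.-J. Chang. The distributed complexity of locally checkable labeling problems beyond paths and trees. arXiv:2311.06726, 2023.
\bibitem{CHSW} A. Czygrinow, M. Ha\'n\'ckowiak, E. Szyma\'nska and W. Wawrzyniak. On the distributed complexity of the semi-matching problem. \emph{J. Comput. Syst. Sci.} 82, 2016.
\bibitem{ER} P. Erd\H{o}s and R. Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.} 35, 1960.
\bibitem{Filtser} A. Filtser. Scattering and sparse partitions, and their applications. arXiv:2001.04447, 2020.
\bibitem{GRS} F. Galvin, I. Rival and B. Sands. A Ramsey-type theorem for traceable graphs. \emph{J. Combin. Theory Ser. B} 33, 1982.
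\bibitem{HKPR} M. M. Halld\'orsson, S. K\"ohler, B. Patt-Shamir and D. Rawitz. Distributed backup placement in networks. \emph{Distributed Computing} 31, 2018.
\bibitem{KP} H. A. Kierstead and S. G. Penrice. Radius two trees specify $\chi$-bounded classes. \emph{J. Graph Theory} 18, 1994.
\bibitem{KST} T. K\H{o}v\'ari, V. T. S\'os and P. Tur\'an. On a problem of K. Zarankiewicz. \emph{Colloq. Math.} 3, 1954.
\end{thebibliography}

\end{document}
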